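# Semidefinite Upper Bounds for Assortment Optimization under Mixtures of Multinomial Logits: Reducing the Asymptotic Worst-Case Gap from V/2 to V/9

Claude

*Autonomous unpublished manuscript*

## Abstract

We study upper bounds for the unconstrained assortment problem under a mixture of multinomial logit models. We measure a bound by its worst-case ratio to the optimal expected revenue, over instances in which each segment's preference weights sum to at most $V$. The linear programming relaxation, the continuous and exact Lagrangian relaxations, and every fixed level of a linear hierarchy all have ratios between $(1+V)/2$ and $1+V/2$. We give a tractable semidefinite bound that is never weaker than the continuous Lagrangian bound and has ratio $(1/9+o(1))V$ as $V\to\infty$. Assuming the Unique Games Conjecture and P $\ne$ NP, no polynomial-time bound improves the constant $1/9$, and for each fixed rational $V$ a refinement of our bound comes arbitrarily close to the best ratio attainable in polynomial time.

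A firm that chooses which products to offer usually faces customers with different tastes. The mixture of multinomial logit models captures this by giving each customer segment its own preference weights. The resulting assortment problem is NP-hard (Bront, Méndez-Díaz and Vulcano 2009) and hard to approximate (Désir, Goyal and Zhang 2022). Firms therefore use heuristics, and they need upper bounds to certify how much revenue a heuristic can be losing.

Several bounds are available. Bront et al. (2009) give a mixed integer formulation, and hence a linear programming bound. Feldman and Topaloglu (2015) let each segment have its own assortment and penalize disagreement with Lagrange multipliers. Kunnumkal (2015), which is our starting point, shows that this Lagrangian bound is the tightest of those then known, although its subproblems are NP-hard. His main result is that its continuous version is tractable and dominates the earlier tractable bounds. Since then, Şen, Atamtürk and Kaminsky (2018) have introduced conic inequalities, and He, Liu and Tawarmalani (2025) have developed stronger relaxations and a hierarchy of linear programs. Zhu, He and Tawarmalani (2026) carry the latter approach over to pricing. The comparisons in this literature rank one relaxation against another. They leave open how large the worst-case gaps are, and whether a different tractable bound could have a smaller one.

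In this paper, we address both questions in terms of $V$, an upper limit on the total preference weight of a segment. Equivalently, each segment leaves without purchasing with probability at least $1/(1+V)$. Our bound couples the segments through one common matrix of second moments, which must dominate a matrix for each segment in the semidefinite order.

Our contributions are as follows. 1) We determine the worst-case gaps of the linear programming bound, the continuous and exact Lagrangian bounds, and each fixed level of the linear hierarchy, to within an additive $1/2$. All lie between $(1+V)/2$ and $1+V/2$. 2) We give a semidefinite program of polynomial size that, on every instance, is at least as tight as the bound of Kunnumkal (2015) and the first level of the hierarchy. 3) We prove that its worst-case gap is $(1/9+o(1))V$ as $V\to\infty$. This is asymptotically $4.5$ times smaller than the gap of even the exact Lagrangian bound. A randomized rounding procedure finds an assortment with the same guarantee in expectation. 4) Assuming the Unique Games Conjecture and P $\ne$ NP, we show that every polynomial-time bound has gap at least $(1+V)/9$. Under the same assumptions, for each fixed rational $V$, a refinement of our bound has a gap within any prescribed factor $1+\epsilon$ of the best possible.

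These are worst-case results, and we report no computational experiments. The $o(1)$ term decays slowly, so we also exhibit instances on which our bound is strictly tighter for every $V>24/7$. Our hard instances have widely spread revenues. This is necessary for large gaps, since even the bound with zero multipliers is within a factor $1+\ln(p_{\max}/p_{\min})$ of the optimum (Berbeglia, Flores and Gallego 2021).

Section 1 sets up the problem and Section 2 reviews the existing bounds. Section 3 analyzes their gaps. Section 4 presents the new bound, and Section 5 compares it with all polynomial-time bounds.

## 1 PROBLEM FORMULATION

There are $N$ products and $L$ segments. Product $j$ has revenue $p_j\ge0$. Segment $l$ has arrival rate $\alpha^l\ge 0$, preference weights $v_j^l\ge0$ and no-purchase weight $1$. Write

$$c_j^l=\alpha^lp_jv_j^l,\qquad D^l(x)=1+\sum_jv_j^lx_j,\qquad R^l(x)=\frac{\sum_jc_j^lx_j}{D^l(x)},\qquad R(x)=\sum_lR^l(x).$$

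The assortment problem is

$$Z^{OPT}=\max_{x\in\{0,1\}^N}R(x).$$

We do not require the arrival rates to sum to one, since this can be arranged by rescaling rates and revenues without changing any $c_j^l$.

For $V>0$, let $\mathcal I(V)$ be the set of instances, of any size, with $Z^{OPT}>0$ and $\sum_jv_j^l\le V$ for all $l$. The *worst-case gap* of an upper bound $Z$ is

$$\mathrm{gap}_V(Z)=\sup_{\mathcal I(V)}Z/Z^{OPT}.$$

Let $\mathbf 1$ be the assortment of all products. On $\mathcal I(V)$ we have

$$\sum_l\sum_jc_j^l\le(1+V)R(\mathbf 1).\tag{1}$$

When we call a convex program tractable, we ignore the arbitrarily small numerical error with which it is solved.

## 2 UPPER BOUNDS

### 2.1 LINEAR PROGRAMMING RELAXATION

The bound $Z^{LP}$ of Bront et al. (2009) is the maximum of $\sum_l\sum_jc_j^ly_j^l$ subject to $x\in[0,1]^N$ and

$$w^l+\sum_jv_j^ly_j^l=1,\qquad 0\le y_j^l\le\min\{w^l,x_j\},\qquad w^l-y_j^l\le1-x_j\qquad\forall l,j.\tag{2}$$

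### 2.2 LAGRANGIAN RELAXATIONS

For multipliers $\lambda^l\in\mathbb R^N$, let

$$\Pi^l(\lambda^l)=\max_{x\in[0,1]^N}\Big\{R^l(x)-\sum_j\lambda_j^lx_j\Big\},\qquad Z^{LR-C}(\lambda)=\sum_l\Pi^l(\lambda^l)+\sum_j\Big[\sum_l\lambda_j^l\Big]^+ .$$

The continuous Lagrangian bound is $Z^{LR-C}=\min_\lambda Z^{LR-C}(\lambda)$. Replacing $[0,1]^N$ by $\{0,1\}^N$ gives $Z^{LR}(\lambda)$ and the exact Lagrangian bound $Z^{LR}$.

Kunnumkal (2015), using results that appear in Kunnumkal and Martínez-de-Albéniz (2019), shows that $\Pi^l(\lambda^l)$ and optimal multipliers for $Z^{LR-C}$ can be computed efficiently. He proves that

$$Z^{OPT}\le Z^{LR}\le Z^{LR-C}\le Z^{LP},$$

and that $Z^{LR-C}$ is at most the grid-based bound of Feldman and Topaloglu (2015).

### 2.3 A LINEAR HIERARCHY

He et al. (2025) apply the reformulation-linearization technique to each ratio. We use this approach in the following form. Polynomials are viewed as functions on $\{0,1\}^N$. At level $r\ge1$, each segment has a linear functional $\mathcal L^l$ on polynomials of degree at most $r+1$, where $\mathcal L^l(P)$ stands for $P(x)/D^l(x)$. We require that

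- $\mathcal L^l\big(\prod_{j\in S}x_j\prod_{j\in T}(1-x_j)\big)\ge0$ for disjoint $S,T$ with $|S\cup T|\le r+1$;
- $\mathcal L^l(D^l)=1$;
- $\mathcal L^l\big(D^l\prod_{j\in S}x_j\big)$ does not depend on $l$ when $|S|\le r$.

The bound $Z^H_r$ is the maximum of $\sum_l\sum_jc_j^l\mathcal L^l(x_j)$. Level one is the 1-term relaxation of He et al. (2025).

The values $\mathcal L^l(1)$, $\mathcal L^l(x_j)$ and $\mathcal L^l(D^lx_j)$, used as $w^l$, $y_j^l$ and $x_j$, satisfy (2). This is because $\mathcal L^l$ is nonnegative on $x_j$, $1-x_j$, $(D^l-1)x_j$ and $(D^l-1)(1-x_j)$. Hence $Z^{OPT}\le Z_r^H\le Z_1^H\le Z^{LP}$.

## 3 COMPARISON OF UPPER BOUNDS

We show that these bounds have almost the same worst-case gap. We start with a guarantee for the weakest one.

**Proposition 1** *On $\mathcal I(V)$, we have $Z^{LP}\le(1+V/2)Z^{OPT}$.*

**Proof.** Take an optimal solution of (2). Let $\tilde x_j=1$ if $x_j>1/2$, and $\tilde x_j=0$ otherwise. We claim that

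$$y_j^l\le\frac12+\frac{\tilde x_j}{2D^l(\tilde x)}.$$

Only the case $y_j^l>1/2$ needs proof, and then $\tilde x_j=1$. Every $k$ with $\tilde x_k=1$ has $y_k^l\ge w^l-1/2$. Therefore

$$1\ge w^l+(w^l-\tfrac12)(D^l(\tilde x)-1)=\tfrac12+(w^l-\tfrac12)D^l(\tilde x),$$

and the claim follows from $y_j^l\le w^l$. Multiplying by $c_j^l$, summing and using (1) gives $Z^{LP}\le\frac{1+V}2R(\mathbf 1)+\frac12R(\tilde x)$. $\square$

All our lower bounds use one construction. A *ratio function* is a function on $[0,1]^n$ of the form

$$G(z)=\sum_e\gamma_e\frac{z_{i(e)}}{1+\sum_ku_{ek}z_k},\qquad \gamma_e,u_{ek}\ge0,\quad\sum_e\gamma_e\le1,\quad\sum_ku_{ek}\le V.$$

Let $\bar G$ be its maximum over $[0,1]^n$. In a ratio function, any variable may reduce the payoff of any other. In an assortment problem, the harm comes from cheaper products. We bridge the difference by making many copies of each variable, with decreasing revenues. Geometrically spaced revenues are familiar from hardness proofs such as that of Désir et al. (2022). Comparing the copies at many scales is in the spirit of Charikar, Makarychev and Makarychev (2007).

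Fix an integer $h\ge1$ and $0<\zeta<\min\{1,V\}$. Draw a random dyadic interval $I\subseteq\{1,\dots,2^h\}$ by choosing a depth uniformly from $\{0,\dots,h-1\}$, and then an interval of that depth uniformly. Depth zero is the whole range. Let $I^-$ and $I^+$ be the left and right halves of $I$. A superscript $I$, $I^-$ or $I^+$ denotes an average over $t$ in that interval.

The instance $\mathcal A(G,h,\zeta)$ is defined as follows.

- There is a product $(i,t)$ with revenue $\zeta^{2t}$ for each $i\le n$ and $t\le2^h$.
- There is a segment $l=(e,I,t)$ for each term $e$, interval $I$ and $t\in I^-$. We set $\omega^l=\gamma_e\Pr(I)/|I^-|$ and $\alpha^l=\omega^l\zeta^{-2t-1}$.
- This segment has weight $\zeta$ on its *lead product* $j(l)=(i(e),t)$, and weight $(1-\zeta/V)u_{ek}/|I^+|$ on each $(k,t')$ with $t'\in I^+$. Its other weights are zero.

The weights of each segment sum to at most $V$, and

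$$c^l_{j(l)}=\omega^l,\qquad\sum_{j\ne j(l)}c_j^l\le\zeta V\omega^l,\qquad \sum_l\omega^l=\sum_e\gamma_e.\tag{3}$$

**Lemma 2** *(i) If $a_1,\dots,a_{2^h}$ are Euclidean vectors of norm at most one, then $\mathbb E\|a^{I^-}-a^{I^+}\|\le2/\sqrt h$.*

*(ii) The instance $\mathcal A(G,h,\zeta)$ satisfies*

$$\max_{z\in\{0,1\}^n}G(z)-\zeta\le Z^{OPT}\le\bar G+2/\sqrt h+\zeta(1+V).$$

**Proof.** For each $I$,

$$\tfrac14\|a^{I^-}-a^{I^+}\|^2=\tfrac12\|a^{I^-}\|^2+\tfrac12\|a^{I^+}\|^2-\|a^I\|^2.$$

Average over the intervals of each depth and sum over depths. The right side telescopes to at most one. So $\mathbb E\|a^{I^-}-a^{I^+}\|^2\le4/h$, which gives (i).

For an assortment $x$ and a segment $l=(e,I,t)$, the numbers $D^l(x)$ and $1+\sum_ku_{ek}x_k^{I^+}$ are at least one and differ by at most $\zeta$. By (3),

$$-\zeta\omega^l\le R^l(x)-\frac{\omega^lx_{j(l)}}{1+\sum_ku_{ek}x_k^{I^+}}\le\zeta(1+V)\omega^l.$$

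Taking $x_{(i,t)}=z_i$ and summing over $l$ gives the lower bound in (ii). For arbitrary $x$, summing gives

$$R(x)\le\mathbb E\sum_e\gamma_e\frac{x_{i(e)}^{I^-}}{1+\sum_ku_{ek}x_k^{I^+}}+\zeta(1+V).$$

By (i), replacing $I^-$ by $I^+$ in the numerators changes the expectation by at most $2/\sqrt h$. The expectation then becomes $\mathbb E\,G(x^{I^+})\le\bar G$. $\square$

For the hierarchy we need a fact of the kind used by Fernández de la Vega and Kenyon-Mathieu (2007) for the maximum cut problem. We include a proof.

**Lemma 3** *Let $\kappa\ge2$ be an integer and $0<\delta<1$. On every graph of sufficiently large girth, there are distributions $\mu_K$ on $\{0,1\}^K$, one for each set $K$ of at most $\kappa$ vertices, that agree on intersections. Under them, each vertex takes value one with probability $1/2$, and adjacent vertices take equal values with probability at most $\delta$.*

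**Proof.** Use signs $\sigma_i=2z_i-1$, and write $\sigma_S=\prod_{i\in S}\sigma_i$. Choose an integer $Q$ with $2^\kappa(1-\delta)^Q\le\delta$, and suppose that the girth exceeds $2^\kappa Q$.

An edge set *joins* $S$ if its set of odd-degree vertices is $S$. At most one set $J$ of at most $Q$ edges joins $S$, because the symmetric difference of two such sets contains a cycle. Put $\varphi(S)=(\delta-1)^{|J|}$ if this short join exists, and $\varphi(S)=0$ otherwise. Define

$$\mu_K(\sigma)=2^{-|K|}\Big(1+(1-\delta)\sum_{\emptyset\ne S\subseteq K}\varphi(S)\sigma_S\Big).$$

These functions sum to one and have consistent marginals. Each sign has mean zero. The product of the signs on an edge has mean $-(1-\delta)^2$, so they agree with probability at most $\delta$.

It remains to prove nonnegativity. The short joins of the subsets of $K$ contain at most $2^\kappa Q$ edges in total, so they form a forest on the vertex set. Give one root of each component an independent uniform sign, and flip the sign across each edge independently with probability $1-\delta/2$. Let $\nu$ be the resulting law on $K$. Then $\mathbb E_\nu\sigma_S=(\delta-1)^{|J|}$ if a subset $J$ of the forest joins $S$, and $\mathbb E_\nu\sigma_S=0$ otherwise. Thus $|\mathbb E_\nu\sigma_S-\varphi(S)|\le(1-\delta)^Q$ for all $S\subseteq K$. Comparing Fourier expansions,

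$$2^{|K|}\mu_K(\sigma)\ge\delta+(1-\delta)2^{|K|}\nu(\sigma)-2^\kappa(1-\delta)^Q\ge0.\qquad\square$$

**Theorem 4** *For every $V>0$ and every fixed $r\ge1$, each $Z\in\{Z^{LP},Z^{LR-C},Z^{LR},Z_r^H\}$ satisfies*

$$\frac{1+V}2\le\mathrm{gap}_V(Z)\le1+\frac V2.$$

**Proof.** Proposition 1 gives the upper bound. For the lower bound it suffices to consider $Z^{LR}$ and $Z^H_r$.

By Lubotzky, Phillips and Sarnak (1988), for infinitely many $d$ there are $d$-regular graphs of arbitrarily large girth whose normalized adjacency matrix $A$ has norm at most $\beta=2/\sqrt d$ on the vectors orthogonal to the constants. Take one, with $n$ vertices, to which Lemma 3 applies with $\kappa=d+r+2$ and $\delta=d^{-2}$. Let

$$G(z)=\frac1n\sum_i\frac{z_i}{1+V(Az)_i}.$$

If $z\in[0,1]^n$ has mean $\pi$, then $\frac1n\sum_i|(Az)_i-\pi|\le\beta$. Hence $G(z)\le\pi/(1+V\pi)+V\beta$, and $\bar G\le1/(1+V)+V\beta$. Consider $\mathcal A(G,h,\zeta)$ as $d,h\to\infty$ and $\zeta\to0$. Lemma 2 gives $Z^{OPT}\le1/(1+V)+o(1)$.

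To bound $Z^{LR}$, offer segment $l$ its lead product alone with probability $1/2$, and all the other products otherwise. Each product is offered with probability $1/2$. So, for every $\lambda$,

$$Z^{LR}(\lambda)\ge\sum_l\Big(\frac{\omega^l}{2(1+\zeta)}-\frac12\sum_j\lambda_j^l\Big)+\sum_j\Big[\sum_l\lambda_j^l\Big]^+\ge\frac1{2(1+\zeta)}.$$

To bound $Z_r^H$, substitute $x_{(i,t)}=z_i$. The denominator $D^l$ then depends only on the vertex of the lead product and its $d$ neighbors. For a monomial $P$ of degree at most $r+1$, set $\mathcal L^l(P)=\mathbb E_{\mu_K}[P/D^l]$, where $K$ contains these $d+1$ vertices and the vertices of $P$. The value does not depend on the choice of $K$. Extend $\mathcal L^l$ linearly.

Each expression in the constraints of Section 2.3 can be evaluated with a single such $K$. So the nonnegativity constraints hold, and $\mathcal L^l(D^l\prod_{j\in S}x_j)=\mathbb E_{\mu_K}\prod_{j\in S}x_j$, which does not depend on $l$ and equals one for $S=\emptyset$. With probability at least $1/2-d\delta$, a given vertex has value one and all its neighbors have value zero. Therefore $Z_r^H\ge(1/2-1/d)/(1+\zeta)$.

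Both bounds are at least $1/2-o(1)$, which proves the result. $\square$

## 4 AN ALTERNATIVE UPPER BOUND

Index matrices by $\{0,1,\dots,N\}$, and let $\mathbf e_0,\dots,\mathbf e_N$ be the coordinate vectors. Let $\mathcal K$ be the cone of symmetric positive semidefinite matrices $Y$ that satisfy, for all products $j$ and $k$,

$$Y_{jj}=Y_{0j},\qquad0\le Y_{jk}\le Y_{0j},\qquad Y_{0j}+Y_{0k}-Y_{jk}\le Y_{00}.$$

For an assortment $x$, write $\bar x=(1,x)$, so that $\bar x\bar x^\top\in\mathcal K$. We use a matrix $X$ to represent $\bar x\bar x^\top$, and a matrix $Y^l$ to represent $\bar x\bar x^\top/D^l(x)$. Given multipliers $\lambda$, define

$$Z^{SD}(\lambda)=\max\ \sum_l\sum_jc_j^lY_{0j}^l$$

subject to

$$X_{00}=1,\qquad Y^l\in\mathcal K,\qquad X-Y^l\in\mathcal K\qquad\forall l,\tag{4}$$

$$Y_{0j}^l+\sum_kv_k^lY_{jk}^l=X_{0j}\qquad\forall l,\ j\in\{0,\dots,N\},\tag{5}$$

$$\sum_jc_j^lY_{0j}^l\le\Pi^l(\lambda^l)+\sum_j\lambda_j^lX_{0j}\qquad\forall l.\tag{6}$$

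All sums over $j$ or $k$ run over products. We let $Z^{SD}=Z^{SD}(\hat\lambda)$, where $\hat\lambda$ is any set of optimal multipliers for $Z^{LR-C}$. This is a semidefinite program with $2L$ blocks of order $N+1$ and $O(LN^2)$ linear constraints. Constraints (4) imply that $X\in\mathcal K$ and $0\le Y_{0j}^l\le X_{0j}\le1$.

The equations (5) and the linear conditions on $Y^l$ come from He et al. (2025). The cuts (6) carry over the bound of Kunnumkal (2015). The improvement in the worst-case gap comes from the coupling $X\succeq Y^l\succeq0$.

We will construct feasible solutions as follows. Suppose that $\mu^1,\dots,\mu^L$ are distributions on assortments with a common moment matrix $X=\mathbb E_{\mu^l}[\bar x\bar x^\top]$. Then

$$Y^l=\mathbb E_{\mu^l}\big[\bar x\bar x^\top/D^l(x)\big]\tag{7}$$

is feasible, with objective value $\sum_l\mathbb E_{\mu^l}R^l(x)$. Indeed, $1/D^l$ and $1-1/D^l$ are nonnegative, which gives (4). Constraints (5) and (6) hold for each assortment, and so in expectation.

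**Proposition 5** *On every instance and for every $\lambda$, we have $Z^{OPT}\le Z^{SD}(\lambda)\le\min\{Z^{LR-C}(\lambda),Z_1^H\}$. In particular, $Z^{SD}\le Z^{LR-C}$.*

**Proof.** For the first inequality, use (7) with every $\mu^l$ concentrated on the same optimal assortment. Summing (6) over $l$ and using $0\le X_{0j}\le1$ gives $Z^{SD}(\lambda)\le Z^{LR-C}(\lambda)$. Finally, $\mathcal L^l(1)=Y_{00}^l$, $\mathcal L^l(x_j)=Y_{0j}^l$ and $\mathcal L^l(x_jx_k)=Y_{jk}^l$ define a feasible solution at level one with the same objective value. $\square$

The rotated cone inequalities of Şen et al. (2018) are also implied. By (5), the Cauchy–Schwarz inequality for $Y^l$, applied to $\mathbf e_j$ and $(1,v^l)$, reads $X_{0j}^2\le Y_{0j}^l(1+\sum_kv_k^lX_{0k})$.

We now turn to the gap. Fix a feasible solution and define

$$U_j=X^{1/2}(2\mathbf e_j-\mathbf e_0).$$

These are unit vectors, since $4X_{jj}-4X_{0j}+X_{00}=1$. The next inequality is the source of the constant $1/9$.

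**Lemma 6** *Let $\theta$ be a probability vector on the products, and let $m=\sum_k\theta_kU_k$. For every segment $l$ and product $j$,*

$$\|U_j-2m\|^2\ge9Y_{0j}^l-24\sum_k\theta_kY_{jk}^l.$$

**Proof.** Let $b=\mathbf e_0+2\mathbf e_j-4\sum_k\theta_k\mathbf e_k$. Then $\|U_j-2m\|^2=b^\top Xb\ge b^\top Y^lb$. Also, $\mathbf e_j^\top Y^lb=3Y_{0j}^l-4\sum_k\theta_kY_{jk}^l$. Expanding $(b-3\mathbf e_j)^\top Y^l(b-3\mathbf e_j)\ge0$ gives $b^\top Y^lb\ge6\,\mathbf e_j^\top Y^lb-9Y_{0j}^l$, and the result follows. $\square$

For $V\ge1$, we round the solution as follows. Let $\tau=\sqrt{(\ln V)/10}$, draw a standard Gaussian vector $g$, and set

$$a_k=\exp\big(\tau\langle U_k,g\rangle-9\tau^2\big).$$

Given $g$, offer each product $k$ independently with probability $a_k/(1+a_k)$. Call the resulting assortment $\hat x$. Biasing independent choices by Gaussian projections is a known device for constraint satisfaction; see Charikar, Makarychev and Makarychev (2009).

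**Lemma 7** *Consider an instance in $\mathcal I(V)$ with $V\ge1$, and let $0<\epsilon\le1/2$. If $Y_{0j}^l>1/9+\epsilon$, then*

$$\mathbb E\Big[\frac{\hat x_j}{D^l(\hat x)}\Big]\ge\frac\epsilon{12}V^{-1+\epsilon/10}.$$

**Proof.** Drop the superscript $l$. Let $B$ be the set of products $k$ with $Y_{jk}\le\epsilon/5$. Since $Y_{jj}=Y_{0j}>\epsilon$, we have $j\notin B$. By (5), $\sum_kv_kY_{jk}\le1$, so $\sum_{k\notin B}v_k\le5/\epsilon$. Put $M=1+5/\epsilon$. Then $D(\hat x)\le M+\sum_{k\in B}v_k\hat x_k$. Conditional independence, Jensen's inequality and $a_k/(1+a_k)\le a_k$ give

$$\mathbb E\Big[\frac{\hat x_j}{D(\hat x)}\,\Big|\,g\Big]\ge\frac1\Delta,\qquad\text{where}\quad\Delta=\Big(1+\frac1{a_j}\Big)\Big(M+\sum_{k\in B}v_ka_k\Big).$$

Let $m$ be the point of the convex hull of $\{U_k:k\in B\}$ nearest to $U_j/2$. If $B$ is empty, let $m=0$. In either case $\|m\|\le1$. When $B$ is nonempty, the optimality of $m$ and Lemma 6 give

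$$\langle U_k-m,\,2m-U_j\rangle\ge0\quad\forall k\in B,\qquad\|U_j-2m\|^2\ge1+9\epsilon-\tfrac{24}5\epsilon\ge1+4\epsilon.\tag{8}$$

Let $H=\exp(\tau\langle U_j-m,g\rangle)$. The Cauchy–Schwarz inequality gives

$$\mathbb E[1/\Delta]\ge(\mathbb EH)^2/\,\mathbb E[H^2\Delta].$$

For any vector $u$, the Gaussian moment generating function gives

$$\frac{\mathbb E[H^2e^{\tau\langle u,g\rangle}]}{(\mathbb EH)^2}=e^{\tau^2\psi(u)},\qquad\text{where}\quad\psi(u)=\|U_j-m+u\|^2-\tfrac12\|u\|^2.$$

The expansion of $\Delta$ involves the vectors $u=0$, $-U_j$, $U_k$ and $U_k-U_j$, with $k\in B$. For the first three, the triangle inequality gives $\psi(0)\le4$, $\psi(-U_j)\le1/2$ and $\psi(U_k)\le17/2$. For the last, (8) gives

$$\psi(U_k-U_j)=\|m\|^2-\langle U_k,2m-U_j\rangle\le\|m\|^2-\langle m,2m-U_j\rangle=\frac{1-\|U_j-2m\|^2}4\le-\epsilon.$$

Using $\sum_kv_k\le V$ and $e^{\tau^2}=V^{1/10}$, we obtain

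$$\begin{aligned}\frac{\mathbb E[H^2\Delta]}{(\mathbb EH)^2}&\le Me^{4\tau^2}+Me^{19\tau^2/2}+Ve^{-\tau^2/2}+Ve^{-\epsilon\tau^2}\\&=MV^{2/5}+(M+1)V^{19/20}+V^{1-\epsilon/10}.\end{aligned}$$

Since $\epsilon\le1/2$ and $V\ge1$, this is at most $(2M+2)V^{1-\epsilon/10}\le(12/\epsilon)V^{1-\epsilon/10}$. $\square$

For the matching lower bound, define a random pair

$$(\xi,s)=\begin{cases}(1,0)&\text{with probability }1/9,\\(0,1/4)&\text{with probability }2/3,\\(1,3/4)&\text{with probability }2/9.\end{cases}\tag{9}$$

It satisfies $\mathbb E\xi=\mathbb Es=1/3$ and $\mathbb E[\xi s]=\mathbb E[s^2]=1/6$. Given a set of binary variables with one distinguished member, set that member to $\xi$, and set each other variable to one independently with probability $s$. We call this the *planted distribution*.

Under it, every variable has mean $1/3$, and every product of two distinct variables has mean $1/6$. Its moment matrix therefore does not depend on which variable is distinguished. Yet with probability at least $1/9$, the distinguished variable is the only one equal to one.

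**Theorem 8** *Consider an instance in $\mathcal I(V)$ with $V\ge1$, any $\lambda$, and $0<\epsilon\le1/2$. If $\hat x$ is obtained by rounding an optimal solution of (4)–(6), then*

$$Z^{SD}(\lambda)\le\Big(\frac19+\epsilon\Big)(1+V)\,R(\mathbf 1)+\frac{12}\epsilon V^{1-\epsilon/10}\,\mathbb ER(\hat x).\tag{10}$$

*Moreover,*

$$\frac{1+V}9\le\mathrm{gap}_V(Z^{SD})\le\frac V9+O\Big(\frac{V\ln\ln V}{\ln V}\Big),$$

*where the lower bound holds for all $V>0$ and the upper bound holds as $V\to\infty$.*

**Proof.** Lemma 7 and $Y_{0j}^l\le1$ imply, for all $l$ and $j$, that

$$Y_{0j}^l\le\frac19+\epsilon+\frac{12}\epsilon V^{1-\epsilon/10}\,\mathbb E\Big[\frac{\hat x_j}{D^l(\hat x)}\Big].$$

Multiply by $c_j^l$, sum, and use (1) to obtain (10). For large $V$, take $\epsilon=20\ln\ln V/\ln V$, so that $V^{-\epsilon/10}=(\ln V)^{-2}$. Since $R(\mathbf 1)$ and $\mathbb ER(\hat x)$ are at most $Z^{OPT}$, the upper bound on the gap follows.

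For the lower bound, take the one-variable ratio function $G(z)=z/(1+Vz)$, for which $\bar G=1/(1+V)$. In $\mathcal A(G,h,\zeta)$, let $\mu^l$ be the planted distribution on all products, with $j(l)$ distinguished. These distributions share a moment matrix, so (7) gives $Z^{SD}\ge1/(9(1+\zeta))$. Let $h\to\infty$ and $\zeta\to0$, and apply Lemma 2. $\square$

By (10), the better of $\mathbf 1$ and $\hat x$ has expected revenue at least $(9-o(1))Z^{SD}/V$. We have not optimized the constants in (10), and this estimate falls below the gap in Theorem 4 only for extremely large $V$. The next result shows that the bounds themselves separate much earlier.

**Proposition 9** *Fix $V>0$ and $r\ge1$. Along the instances in the proof of Theorem 4,*

$$Z^{SD}\le\frac{V+24}{9V+24}+o(1),\qquad\min\{Z^{LR},Z_r^H\}\ge\frac12-o(1).$$

*Hence, for $V>24/7$, there are instances in $\mathcal I(V)$ on which $Z^{SD}$ is strictly smaller than both $Z^{LR}$ and $Z^H_r$.*

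**Proof.** The second inequality was shown in the proof of Theorem 4. For the first, consider a segment $l=(i,I,t)$ with lead product $j$. Let $\theta$ be uniform on its other products of positive weight. Their weights are $V'\theta_k$, where $V'=V-\zeta$, and $\sum_k\theta_kU_k=(AU^{I^+})_i$. Constraint (5) gives $V'\sum_k\theta_kY_{jk}^l\le1-Y_{0j}^l$. By Lemma 6,

$$\Big(9+\frac{24}{V'}\Big)Y_{0j}^l\le\big\|U_{(i,t)}-2(AU^{I^+})_i\big\|^2+\frac{24}{V'}.$$

The average of the squared norm with weights $\omega^l$ is

$$1+4\,\mathbb E\,\frac1n\sum_i\big\langle(AU^{I^+})_i-U_i^{I^-},\,(AU^{I^+})_i\big\rangle.$$

By Lemma 2(i), replacing $I^-$ by $I^+$ changes this by at most $8/\sqrt h$. All eigenvalues of $A^2-A$ are at most $\beta+\beta^2$, so the average is at most $1+4(\beta+\beta^2)+8/\sqrt h=1+o(1)$. The lead products therefore contribute at most $(V+24)/(9V+24)+o(1)$ to the objective. By (3), the other products contribute at most $\zeta V$. $\square$

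For example, $V=24$ corresponds to no-purchase probabilities of at least 4%. On these instances our bound is then at most $1/5+o(1)$, while the earlier bounds are at least $1/2-o(1)$.

## 5 LIMITS OF TRACTABLE UPPER BOUNDS

We now compare our approach with all polynomial-time upper bounds. The comparison assumes the Unique Games Conjecture of Khot (2002). A recent preprint (OpenAI 2026) announces a proof of this conjecture. Given that result, the only assumption needed below is P $\ne$ NP.

Let $\Lambda$ be a finite family of $[0,1]$-valued functions of binary variables. A *$\Lambda$-instance* $\Psi$ is a nonnegative weighted sum of members of $\Lambda$, each applied to a tuple of variables. It is *normalized* if the weights sum to one. Let $\mathrm{opt}(\Psi)$ be its maximum over binary assignments.

The *basic semidefinite relaxation* chooses a matrix $X\succeq0$ with $X_{00}=1$, and for each term a distribution on that term's variables. Each such distribution must satisfy $\mathbb Ez_i=X_{0i}$ and $\mathbb E[z_iz_k]=X_{ik}$ for all variables $i,k$ of the term. The objective is the weighted sum of the expected values of the terms. Let $\mathrm{sdp}(\Psi)$ be its maximum, so that $\mathrm{sdp}(\Psi)\ge\mathrm{opt}(\Psi)$. We use the following result.

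**Theorem (Raghavendra 2008)** *Assume the Unique Games Conjecture. Fix a normalized $\Lambda$-instance $\Psi_0$ and $\eta>0$. Given a normalized $\Lambda$-instance $\Psi$, it is NP-hard to distinguish $\mathrm{opt}(\Psi)\ge\mathrm{sdp}(\Psi_0)-\eta$ from $\mathrm{opt}(\Psi)\le\mathrm{opt}(\Psi_0)+\eta$.*

A segment may involve all $N$ products, so we first reduce the number of variables per term by sampling. Fix $V>0$ and an integer $q\ge1$. Let $\Lambda_q$ consist of the functions

$$\frac{z_0}{1+(V/q)\sum_{i=0}^qn_iz_i},\qquad n_i\in\{0,1,\dots,q\},\quad\sum_in_i\le q,$$

each viewed as a function of the variables that actually occur in it. This family is finite and closed under identifying variables. Let $\Gamma_q$ be the supremum of $\mathrm{sdp}(\Psi)/\mathrm{opt}(\Psi)$ over nonzero $\Lambda_q$-instances.

Given an instance in $\mathcal I(V)$, make $q$ independent draws for each segment $l$. Each draw returns product $k$ with probability $v_k^l/V$, and nothing with the remaining probability. Let $n_k^l$ be the number of times that $k$ is drawn, and define

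$$\Psi_q(x)=\sum_l\sum_jc_j^l\,\mathbb E\Big[\frac{x_j}{1+(V/q)\sum_kn_k^lx_k}\Big],\qquad Z_q^{SD}=\min\{Z^{SD},\mathrm{sdp}(\Psi_q)\}.$$

Writing out the expectation shows that $\Psi_q$ is a $\Lambda_q$-instance with at most $LN(N+1)^q$ terms. So $Z_q^{SD}$ is computable in polynomial time for fixed $q$.

**Lemma 10** *On $\mathcal I(V)$, we have $Z^{OPT}\le Z_q^{SD}\le(1+V/q)\Gamma_qZ^{OPT}$. Moreover, $(1+V/q)\Gamma_q\ge(1+V)/9$.*

**Proof.** Let $W$ be $V/q$ times a binomial variable with parameters $q$ and $\pi$. Its mean is $\mu=V\pi$, and its variance is at most $V\mu/q$. Taking expectations in the identity

$$\frac1{1+W}=\frac1{1+\mu}-\frac{W-\mu}{(1+\mu)^2}+\frac{(W-\mu)^2}{(1+\mu)^2(1+W)}$$

gives

$$\frac1{1+V\pi}\le\mathbb E\frac1{1+W}\le\frac{1+V/q}{1+V\pi}.\tag{11}$$

For an assortment $x$, the sum $\sum_kn_k^lx_k$ is binomial with $V\pi=D^l(x)-1$. Hence $R(x)\le\Psi_q(x)\le(1+V/q)R(x)$. Together with Proposition 5, this proves the first statement.

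For the second, let $\Psi$ be the average of $z_{i_0}/(1+(V/q)(z_{i_1}+\dots+z_{i_q}))$ over all tuples of $q+1$ distinct variables out of $n$. Give each term the planted distribution of (9), with $i_0$ distinguished. These distributions all agree with the moment matrix of a planted distribution on the $n$ variables, so $\mathrm{sdp}(\Psi)\ge1/9$.

Now consider an assignment with a fraction $\pi$ of ones. Drawing the tuple with replacement changes its value by at most $(q+1)^2/n$. By (11), the value with replacement is at most $(1+V/q)\pi/(1+V\pi)\le(1+V/q)/(1+V)$. Letting $n\to\infty$ completes the proof. $\square$

**Theorem 11** *Assume the Unique Games Conjecture and P $\ne$ NP. Fix a rational $V>0$, and let $Z$ be any upper bound on $Z^{OPT}$ that is computable in deterministic polynomial time on the rational instances in $\mathcal I(V)$. Then*

$$\mathrm{gap}_V(Z)\ge\frac{1+V}9,\qquad\text{and}\qquad\mathrm{gap}_V(Z_q^{SD})\le\Big(1+\frac Vq\Big)\mathrm{gap}_V(Z)\quad\text{for all }q\ge1.$$

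**Proof.** We show that $\mathrm{gap}_V(Z)\ge\Gamma_q$ for every $q$. Lemma 10 then gives the second inequality directly, and the first as $q\to\infty$.

Suppose that $\rho=\mathrm{gap}_V(Z)<\Gamma_q$. Choose a normalized $\Lambda_q$-instance $\Psi_0$ and $\eta>0$ such that

$$\mathrm{sdp}(\Psi_0)-2\eta>\rho\,(\mathrm{opt}(\Psi_0)+2\eta).\tag{12}$$

Let $\Psi$ be any normalized $\Lambda_q$-instance. On binary points, each of its terms can be rewritten using

$$\frac{z_0}{1+u_0z_0+\sum_{i\ge1}u_iz_i}=\frac1{1+u_0}\cdot\frac{z_0}{1+\sum_{i\ge1}\frac{u_i}{1+u_0}z_i}.$$

This gives a ratio function $G$ that agrees with $\Psi$ on binary points, and in which no term has its numerator variable in its denominator. Such a $G$ is convex in each coordinate separately. Its maximum over the cube is therefore attained at a vertex, and $\bar G=\mathrm{opt}(\Psi)$.

Choose $h$ and a rational $\zeta$, depending only on $V$ and $\eta$, with $2/\sqrt h+\zeta(1+V)\le\eta$ and $\zeta<\min\{V,1\}$. The instance $\mathcal A(G,h,\zeta)$ lies in $\mathcal I(V)$ and can be built in polynomial time. By Lemma 2, it satisfies $|Z^{OPT}-\mathrm{opt}(\Psi)|\le\eta$.

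If $\mathrm{opt}(\Psi)\ge\mathrm{sdp}(\Psi_0)-\eta$, then $Z$ on this instance is at least the left side of (12). If $\mathrm{opt}(\Psi)\le\mathrm{opt}(\Psi_0)+\eta$, then $Z$ is at most the right side. Computing $Z$ thus distinguishes the two cases in Raghavendra's theorem, which contradicts P $\ne$ NP. $\square$

Under the assumptions of Theorem 11, the smallest worst-case gap attainable in polynomial time is therefore $(1/9+o(1))V$ as $V\to\infty$, and by Theorem 8 the program (4)–(6) attains it to first order.
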